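\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{examp}[thm]{Example}

\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\Z}{\mathcal Z}
\newcommand{\hY}{\hat{\mathcal Y}}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\sS}{\mathsf S}
\newcommand{\sT}{\mathsf T}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbf E}
\newcommand{\by}{\mathbf y}
\newcommand{\er}{\mathrm{er}}
\newcommand{\oi}{\mathrm{oi}}
\newcommand{\reg}{\mathrm{reg}}
\newcommand{\RE}{\mathrm{RE}}
\newcommand{\eps}{\varepsilon}

\title{A General Theory of Universal Learning Rates}
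\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Which learning curves can be attained under a given assumption on the data? Bousquet, Hanneke, Moran, van Handel and Yehudayoff answered this for noiseless binary classification, where the optimal universal rate is exponential, linear, or arbitrarily slow. Later work has treated further settings one at a time. We give a criterion in which the family of distributions, the loss and the rate are all parameters, and which therefore covers power laws.

We show that an arbitrary family of distributions is universally learnable at a subexponential rate if and only if it is a countable union of families with that minimax rate. For measurable families with densities, the only obstruction is an infinite tree of finite decision problems, and the best asymptotic constant is given by an exact formula. These results hold both for prediction and for density estimation. In classification and regression, whenever a rate is unattainable, a single random distribution defeats every algorithm almost surely.

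For concept classes on Polish spaces with countably many labels, we give a combinatorial tree criterion that requires no densities and includes exponential rates. It determines the universal rates of realizable regression with rational labels and the absolute loss. Finally, for regression with noisy binary labels and a fixed marginal, we show that the optimal power-law exponent is determined by a packing dimension of the class.
\end{abstract}

\tableofcontents

\section{Introduction}

A learning curve records the expected error of an algorithm on one data source as the sample grows. Minimax theory sees only the envelope of these curves, since its worst source may change with the sample size. The \emph{universal} model of Bousquet et al.\ (2021) keeps the source fixed and asks for a rate that holds for every source, with constants depending on the source. For a binary concept class and noiseless data, they proved that the optimal rate is $e^{-n}$, $1/n$, or arbitrarily slow, and that two kinds of infinite tree decide among these cases.

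This theorem concerns one loss and one kind of assumption. Measured learning curves often follow power laws $n^{-\alpha}$ (Kaplan et al., 2020), which do not appear in the trichotomy. The assumptions known to produce power laws, such as smoothness, margin and tail conditions, do not have the form of realizability by a binary class. The purpose of this paper is to determine the attainable universal rates without fixing in advance the form of the assumption, the loss, or the list of possible answers.

\subsection{The learning problem}

Let $\X$ and $\Y$ be Polish spaces and $\Z=\X\times\Y$. Predictions lie in a compact metric space $\hY$. The loss $\ell:\hY\times\Y\to[0,1]$ is continuous in the prediction and Borel in the label. This includes bounded regression and classification; for countably many classes take $\hY=\N\cup\{\infty\}$. We write $\Delta(\hY)$ for the distributions on $\hY$ and extend $\ell$ to them by averaging. The error of a predictor $h$ under a distribution $P$ on $\Z$ is $\er_P(h)=\E\,\ell(h(X),Y)$.

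An \textbf{algorithm} $A$ is a sequence of universally measurable maps $A_n:\Z^n\times\X\to\Delta(\hY)$, so it may be randomized. Given $n$ i.i.d.\ examples from $P$, it outputs a predictor $\hat h_n$. Its \textbf{learning curve} is
\[
r_n(A,P)=\E[\er_P(\hat h_n)]-\inf_{g\in\cG}\er_P(g),
\]
where $\cG$ is a fixed countable set of Borel predictors. For a suitable $\cG$ the infimum is the Bayes risk of every $P$ (Appendix~\ref{app}). This is our default, but Theorems~\ref{thm:union}, \ref{thm:tree}(1)--(3) and~\ref{thm:exact} allow any $\cG$, and so include agnostic learning.

The same three results hold for \textbf{density estimation}. There $A_n$ outputs a distribution $\hat P_n$ on $\Z$, and $r_n(A,P)=\E\|\hat P_n-P\|$, where $\|P-Q\|=\sup_B|P(B)-Q(B)|$ is the total variation distance. In both problems
\begin{equation}\label{eq:lip}
|r_n(A,P)-r_n(A,Q)|\le(n+2)\|P-Q\|.
\end{equation}
Topological terms applied to distributions always refer to this distance.

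\subsection{Uniform and universal rates}

An assumption on the data is a nonempty family $\cP$ of distributions. Its minimax risk is
\[
M_n(\cP)=\inf_A\sup_{P\in\cP}r_n(A,P).
\]
A \textbf{rate} is a nonincreasing function $R:[0,\infty)\to[0,1]$ tending to $0$; by $n^{-\alpha}$ we mean $\min(1,n^{-\alpha})$. A rate is \textbf{subexponential} if $R>0$ and $\log(1/R(n))=o(n)$.

\begin{defn}
The family $\cP$ is \textbf{learnable at rate $R$} if there is an algorithm $A$ such that every $P\in\cP$ has constants $C,c>0$ with $r_n(A,P)\le CR(cn)$ for all $n$. It is \textbf{uniformly learnable at rate $R$} if there are $C,c>0$ with $M_n(\cP)\le CR(cn)$ for all $n$.
\end{defn}

\begin{center}
\textbf{Question.} \emph{For which families $\cP$, losses $\ell$ and rates $R$ is $\cP$ learnable at rate $R$?}
\end{center}

\subsection{Basic examples}

\begin{examp}\label{ex:coin}
Predict a coin of rational bias under squared loss. The uniform rate is $1/n$. We will see that every subexponential rate is attainable universally, and that the exponential rate is not.
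\end{examp}

\begin{examp}\label{ex:holder}
Let $X$ be uniform on $[0,1]^d$ and let $\mathbf P(Y=1\mid X=x)$ range over an $s$-H\"older ball of functions with values in $[\frac14,\frac34]$. Under squared loss the uniform rate is $n^{-2s/(2s+d)}$, and no faster universal rate is possible.
\end{examp}

\begin{examp}\label{ex:reg}
Fix $0<\alpha<1$ and put $\gamma_i=1/\lceil i^\alpha\rceil$. Consider noiseless regression with the absolute loss for all functions $h$ on $\N$ with $h(i)\in\{0,\gamma_i\}$. This problem is learnable at rate $n^{-\alpha}$ and at no rate $o(n^{-\alpha})$.
\end{examp}

Thus no finite list of rates can answer the question. What extends to the general case is the alternative between an algorithm and an infinite tree.

\subsection{Main results}

The first theorem places no condition on the family.

\begin{thm}\label{thm:union}
Let $R$ be subexponential. A family $\cP$ is learnable at rate $R$ if and only if it is a countable union of families, each uniformly learnable at rate $R$.
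\end{thm}

We next determine when such a decomposition exists. Call $\cP$ \textbf{measurable} if $\cP=\{P_\theta:\theta\in\Theta\}$, where $\Theta$ is Polish and $\theta\mapsto P_\theta(B)$ is Borel for every Borel set $B$. Call $\cP$ \textbf{dominated} if its members have densities with respect to one probability measure. When $\Z$ is countable, every family is dominated.

Our infinite trees are rooted, each node has a finite nonzero number of children, and the root has level $1$. To a rate $R$ we associate the thresholds
\[
R_k(n)=kR(n/k),\qquad k=1,2,\dots
\]
They are nondecreasing in $k$, and for any $C,c>0$ we have $R_k(n)\ge CR(cn)$ for all $n$ once $k$ is large.

\begin{defn}\label{def:tree}
An \textbf{infinite minimax tree of rate $R$} in $\cP$ is a tree with a distribution $P_\by\in\cP$ on each infinite branch $\by$, and a sample size $n_u\ge k$ at each node $u$ of level $k$, such that
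\[
M_{n_u}\big(\{P_{\by_1},\dots,P_{\by_d}\}\big)>R_k(n_u)
\]
whenever $\by_1,\dots,\by_d$ are branches, one through each of the $d$ children of $u$.
\end{defn}

Each inequality in this definition involves finitely many distributions and a single sample size.

\begin{thm}\label{thm:tree}
Let $\cP$ be measurable and dominated, and let $R$ be subexponential. The following are equivalent.
\begin{enumerate}
\item[(1)] $\cP$ is learnable at rate $R$.
\item[(2)] $\cP$ has no infinite minimax tree of rate $R$.
\item[(3)] Every compact subfamily of $\cP$ is learnable at rate $R$.
\end{enumerate}
Suppose in addition that $\hY\subset\mathbb R^d$ is convex, that $\ell$ is convex in the prediction, and that the benchmark is the Bayes risk. Then these are also equivalent to:
\begin{enumerate}
\item[(4)] For every prior on $\cP$, some algorithm attains rate $R$ on a set of positive prior probability.
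\end{enumerate}
\end{thm}

Part (4) covers classification with finitely many labels: take the simplex for $\hY$ and $\ell(a,y)=1-a_y$. It says that if a rate is unattainable, then one prior defeats every algorithm with probability one.

The argument loses no constant factors, and so yields an identity.

\begin{thm}\label{thm:exact}
Let $\cP$ be measurable and dominated, and let $R$ be subexponential. Then
\[
\inf_A\ \sup_{P\in\cP}\ \limsup_{n\to\infty}\frac{r_n(A,P)^+}{R(n)}
\;=\;
\sup_K\ \inf_U\ \limsup_{n\to\infty}\frac{M_n(U)^+}{R(n)},
\]
where $K$ ranges over the nonempty compact subsets of $\cP$, and $U$ over the nonempty relatively open subsets of $K$.
\end{thm}

We now turn to concept classes, whose realizable distributions are in general not dominated. Let $\Y$ be countable and suppose $\min_a\ell(a,y)=0$ for each $y$. As in Bousquet et al.\ (2021), a nonempty class $\cH\subseteq\Y^\X$ is \textbf{measurable} if $\cH=\{\mathsf h(\theta,\cdot):\theta\in\Theta\}$ with $\Theta$ Polish and $\mathsf h$ Borel. Let $\RE(\cH)$ consist of all $P$ with $\inf_{h\in\cH}P\{h(x)\ne y\}=0$.

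The \textbf{one-inclusion value} of a finite nonempty set $V\subseteq\Y^m$ is
\[
\oi(V)=\min_{q}\ \max_{v\in V}\ \frac1m\sum_{i=1}^m\ell\big(q_i(v_{-i}),v_i\big).
\]
Here $v_{-i}$ is $v$ without its $i$th entry, and the minimum is over maps $q_i:\Y^{m-1}\to\Delta(\hY)$.

\begin{defn}\label{def:oi}
An \textbf{infinite one-inclusion tree of rate $R$} for $\cH$ is a tree labelled as follows. Each node $u$ of level $k$ carries a tuple $x_u\in\X^m$ with $m=m_u\ge k$. The edges to its children carry the elements of a finite set $V_u\subseteq\Y^m$ with $\oi(V_u)>R_k(m)$. For every finite path from the root, some $h\in\cH$ maps the tuple at each node of the path to the label of the edge that follows it.
\end{defn}

\begin{thm}\label{thm:class}
Let $\cH$ be measurable, and let $R$ be a rate with $R(t)\ge e^{-t}$ for large $t$.
\begin{itemize}
\item $\RE(\cH)$ is learnable at rate $R$ if and only if $\cH$ has no infinite one-inclusion tree of rate $R$.
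\item If $\cH$ has no infinite one-inclusion tree of rate $0$, then $\RE(\cH)$ is learnable at rate $e^{-n}$. Otherwise it is not learnable at any rate $o(1/n)$.
\end{itemize}
\end{thm}

The last theorem computes the exponent of the learning curve in a standard noisy model. Fix a distribution $\mu$ on $\X$ and any nonempty set $\cF\subset L^2(\mu)$ of functions with values in $[\frac14,\frac34]$. Under $P_f$, let $X\sim\mu$ and $Y\sim\mathrm{Bernoulli}(f(X))$. We use the squared loss on $\hY=[0,1]$ and identify $\cF$ with $\{P_f:f\in\cF\}$. Let $N(\eps)$ denote the $\eps$-covering number of a set in $L^2(\mu)$. A set is \emph{doubling} if each of its balls can be covered by a bounded number of balls of half the radius.

\begin{thm}\label{thm:power}
A countable $\cF$ is learnable at every subexponential rate. If $\cF$ is uncountable, then for every algorithm, all but countably many $f\in\cF$ satisfy $r_n(A,P_f)>1/(400n)$ infinitely often. Moreover:
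\begin{itemize}
\item $\cF$ is learnable at rate $1/n$ if and only if it is a countable union of doubling sets.
\item For $p>0$, $\cF$ is learnable at rate $n^{-2/(2+p)}$ if and only if it is a countable union of sets with $\log N(\eps)=O(\eps^{-p})$.
\item $\cF$ is learnable at some rate if and only if it is a countable union of totally bounded sets.
\end{itemize}
\end{thm}

Let $p(\cF)$ be the infimum of the $p$ for which the decomposition in the second item exists. It is related to the usual entropy exponent as packing dimension is related to box dimension (Tricot, 1982). For uncountable $\cF$, the supremum of the attainable exponents is $2/(2+p(\cF))$.

Some cases remain outside the tree criteria. For undominated families not covered by Theorem~\ref{thm:class}, such as noisy labels with arbitrary marginals on $\mathbb R^d$ or noiseless real labels, we prove only Theorem~\ref{thm:union}. Section~\ref{sec:sharp} shows that neither domination nor subexponentiality can simply be dropped.

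\subsection{Technical overview}

\subsubsection{Upper bounds}

Suppose each of countably many algorithms comes with a promised learning curve, and at least one promise is true for the unknown $P$. Comparing their outputs on held-out data can cost $n^{-1/2}$, which destroys faster rates. We never compare the outputs. We test the promises at sample sizes far below $n$, where many independent runs are available. A false promise fails at some fixed sample size by some fixed amount. Hence the first true promise can be identified with failure probability $e^{-\psi(n)}$, for any prescribed $\psi(n)=o(n)$. This proves Theorem~\ref{thm:union}.

\subsubsection{Lower bounds}

If no countable decomposition exists, we discard every open set of parameters on which one does exist. In what remains, every neighborhood is hard at arbitrarily large sample sizes. Domination ensures that finitely many distributions witness this hardness, and by \eqref{eq:lip} they remain witnesses after a small perturbation. Repeating the argument near each witness produces the tree.

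\subsubsection{Concept classes and measurability}

Without domination, total variation neighborhoods are too small for this argument. For concept classes we replace them by finite samples, to which we assign countable ordinal ranks. On random data the rank reaches its least possible value exponentially fast. From then on, the label patterns that preserve the rank have small one-inclusion value. The resulting algorithm splits the sample once, and needs neither a choice of batch size nor a majority vote.

\subsection{Related work}

\subsubsection{Universal rates}

Schuurmans (1997) and Antos and Lugosi (1998) studied rates for a fixed distribution in particular classes. The theory of Bousquet et al.\ (2021) was extended to multiclass learning by Kalavasis, Velegkas and Karbasi (2022) and Hanneke, Moran and Zhang (2023), and to agnostic binary classification by Hanneke and Moran (2026). H{\o}gsgaard, Rebeschini and Wegel (2026) obtained nearly exponential rates for countable dictionaries under squared loss when the best risk is attained.

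Closest to Theorem~\ref{thm:class} is the work of Attias et al.\ (2024). They characterized the rates of realizable regression for the cut-off loss, and showed that infinitely many rates occur for the absolute loss, as in Example~\ref{ex:reg}. Theorem~\ref{thm:class} says which of these rates a given class admits. Bousquet et al.\ (2023) determined the constant in the linear rate of a binary class up to a universal factor. On countable domains, Theorem~\ref{thm:exact} gives an exact variational expression for that constant.

\subsubsection{Individual lower bounds}

Antos, Gy\"orfi and Kohler (2000) proved lower bounds for a fixed distribution in smoothness classes, such as Example~\ref{ex:holder}. Brown, Low and Zhao (1997) showed that in some nonparametric classes an estimator can improve on the minimax rate at every point. The local minimax risks in Theorem~\ref{thm:exact} are in the spirit of H\'ajek (1972). Lechner and Ben-David (2023) showed that \emph{uniform} learnability of distribution families is not characterized by any dimension of the usual kind. We know of no earlier necessary and sufficient condition for universal rates of general families.

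\subsubsection{Countable decompositions}

Benedek and Itai (1994) characterized nonuniform learning by decomposing the concept class, and Bousquet et al.\ (2021) showed that this condition does not govern universal rates. Theorem~\ref{thm:union} decomposes the distributions instead. Its closest precursor is due to Wu and Santhanam (2020), who characterized prediction with finitely many errors by decompositions of this kind. The test in Lemma~\ref{lem:select} descends from Cover (1973) and Dembo and Peres (1994).

\subsubsection{Borrowed methods}

The removal of open sets in Section~\ref{sec:trees} is a standard device in descriptive set theory; see Solecki (1994). Lemma~\ref{lem:finite} is classical decision theory (Le Cam, 1986). Lemma~\ref{lem:core} adapts the minimax proof of the hard-core lemma (Impagliazzo, 1995). One-inclusion prediction is due to Haussler, Littlestone and Warmuth (1994), with extensions to other losses by Daniely and Shalev-Shwartz (2014), Attias et al.\ (2023) and Asilis et al.\ (2024). The use of ordinals and the Kunen--Martin theorem to obtain measurable learners comes from Bousquet et al.\ (2021). Lemma~\ref{lem:entropy} belongs to the entropy method of Le Cam (1973), Birg\'e (1983) and Yang and Barron (1999).

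\section{Examples}

\subsection{Universal rates versus uniform rates}

\begin{examp}[Adaptation is free]
Fix a subexponential $R$ and countably many algorithms, for instance all computable ones. By Theorem~\ref{thm:union}, a single algorithm attains rate $R$ on every distribution on which at least one of them does. This holds even in noisy classification, and for rates much faster than $n^{-1/2}$.
\end{examp}

\begin{examp}[Linear rate but no uniform rate]
In Theorem~\ref{thm:power}, let $\mu$ be uniform on $[0,1]$ and let $\cF$ consist of all polynomials with values in $[\frac14,\frac34]$. This set is not totally bounded, so $M_n(\cF)\not\to0$. It is a countable union of finite-dimensional sets, so its optimal universal rate is $1/n$.
\end{examp}

\begin{examp}[Convex classes gain nothing]
In the same model, let $\cF$ be closed and convex, and suppose $A$ learns it at rate $R$. The closed sets $\{f\in\cF:r_n(A,P_f)\le R_k(n)\text{ for all }n\}$ cover $\cF$. By Baire's theorem one of them contains a relative ball, and hence a set $(1-t)f_0+t\cF$ with $t>0$. Given data from $P_f$, replace each label with probability $1-t$ by a fresh $\mathrm{Bernoulli}(f_0(x))$ label. Run $A$, take its mean prediction $\hat h_n$, and output $(\hat h_n-(1-t)f_0)/t$ clipped to $[0,1]$. This shows $M_n(\cF)\le t^{-2}R_k(n)$. So the universal and uniform rates coincide, as in Example~\ref{ex:holder}.
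\end{examp}

\subsection{Concept classes}

\begin{examp}[Binary classification]
For the zero-one loss, $\oi(V)>0$ exactly when two members of $V$ differ in a single coordinate. Trees of rate $0$ therefore exist exactly when infinite Littlestone trees do; to ensure $m_u\ge k$, pad the nodes with copies of one earlier example. Next, $\oi(V)\le\mathrm{vc}(V)/m$ (Haussler et al., 1994). A tree of rate $1/n$ thus has $\mathrm{vc}(V_u)>k^2$ at level $k$, and contains an infinite VCL tree in the sense of Bousquet et al.\ (2021). Since $\oi(\{0,1\}^m)=\frac12$, skipping levels in a VCL tree gives a tree of any rate. Theorem~\ref{thm:class} thus reproduces the three cases of the trichotomy.
\end{examp}

\begin{examp}[A power law in regression]
In Example~\ref{ex:reg}, copy the label of a repeated point and predict $0$ otherwise. This gives $\oi(V)\le\frac1m\sum_{i\le m}\gamma_i=O(m^{-\alpha})$ for every set $V$ of realizable patterns on $m$ points, so there is no tree of rate $n^{-\alpha}$. On the other hand, all patterns on $m$ unused integers in $[1,2m]$ have one-inclusion value at least $\gamma_{2m}/2$. Choosing $m$ large at each node gives a tree of any rate $o(n^{-\alpha})$.
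\end{examp}

\subsection{The hypotheses are needed}\label{sec:sharp}

\begin{examp}[Exponential rates]
The family of Example~\ref{ex:coin} is a countable union of singletons. Suppose an algorithm has mean prediction $\hat\theta_n$ and $\E_\theta(\hat\theta_n-\theta)^2\le Ce^{-cn}$ at $\theta=\frac12$. For a rational $\theta'\neq\theta$ close to $\theta$ we have $P_{\theta'}^n\le e^{cn/2}P_\theta^n$. Then $\E_{\theta'}(\hat\theta_n-\theta)^2\to0$, and the algorithm is inconsistent at $\theta'$. So Theorem~\ref{thm:union} fails for $R(n)=e^{-n}$.
\end{examp}

\begin{examp}[An undominated family]
Let $q=(q_1,q_2,\dots)$, where $q_j$ is a real polynomial of degree at most $j$. Draw $U$ uniformly from $[1,2]$ and, independently, $J=j$ with probability $1/(j(j+1))$. Let $P_q$ be the law of
\[
X=(J,U,q_1(U),q_2(U),\dots),\qquad Y=\lfloor T_Jq_J(0)\rfloor\bmod2,
\]
with constants $T_j$ chosen below. We use the zero-one loss. One example identifies $q$ within any finite subfamily, so there is no minimax tree of any rate.

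Now give the polynomials independent standard Gaussian coefficients. Given the values of $q_j$ at $j$ random points of $[1,2]$, the variable $q_j(0)$ is a nondegenerate Gaussian. Choose $T_j$ so large that every guess of the parity of $\lfloor T_jq_j(0)\rfloor$ from these data fails with probability at least $\frac13$. For $j>n$, with probability at least $\frac12$ no training example has $J=j$. Fix an algorithm, and let $e_n(q)$ be the probability that the test point has $J>n$ and is misclassified. Then $(n+1)e_n(q)$ is at most $1$ and has prior mean at least $\frac16$. By Fatou's lemma, $\limsup_n ne_n(q)\ge\frac16$ for some $q$. This measurable family has no tree, yet it is not learnable at rate $n^{-2}$.
\end{examp}

\section{Countable unions}\label{sec:union}

This section proves Theorem~\ref{thm:union}, in a form that preserves constants.

\subsection{A promised learning curve can be refuted}

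Call a set $\cC$ of distributions \textbf{refutable} if there are countably many bounded universally measurable functions $\phi_i:\Z^{m_i}\to\mathbb R$ such that
\[
\cC=\Big\{P:\int\phi_i\,dP^{m_i}\le0\text{ for all }i\Big\}.
\]
A countable intersection of refutable sets is refutable.

\begin{lem}\label{lem:refute}
For every algorithm $A$, sample size $m$ and real $t$, the set $\{P:r_m(A,P)\le t\}$ is refutable.
\end{lem}

\begin{proof}
For prediction, use the functions
\[
\phi_g(z_1,\dots,z_m,(x,y))=\ell(A_m(z_1,\dots,z_m,x),y)-\ell(g(x),y)-t,\qquad g\in\cG.
\]
For density estimation, enumerate a countable algebra $B_1,B_2,\dots$ generating the Borel sets. Let $P'_s$ be the empirical measure of $s$ further examples, and put
\[
\phi_{j,s}=\max_{i\le j}|\hat P_m(B_i)-P'_s(B_i)|-j/\sqrt s-t.
\]
We have $\E\max_{i\le j}|P'_s(B_i)-P(B_i)|\le j/\sqrt s$. Hence $\E\phi_{j,s}\le r_m(A,P)-t$, with equality in the limit as first $s\to\infty$ and then $j\to\infty$.
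\end{proof}

\begin{lem}\label{lem:select}
Let $\cC_1,\cC_2,\dots$ be refutable and let $\psi(n)=o(n)$. There are universally measurable maps $\hat k_n:\Z^n\to\N$ with the following property. If $k$ is the least index with $P\in\cC_k$, then $P^n\{\hat k_n\ne k\}\le e^{-\psi(n)}$ for all large $n$.
\end{lem}

\begin{proof}
We may assume that $\psi\ge1$ and that the functions $\phi_{j,i}$ defining $\cC_j$ take values in $[-1,1]$. Only large $n$ matter. Put $L=\lfloor(n/\psi(n))^{1/4}\rfloor$, which tends to infinity, and cut the sample into $\lfloor n/L\rfloor$ blocks of length $L$. Call $\phi_{j,i}$ \emph{active} if $i\le L$ and it has at most $L$ arguments. Say that $j$ \emph{passes} if each active $\phi_{j,i}$ has average at most $1/L$ over the blocks. Let $\hat k_n$ be the least $j\le n$ that passes, or $1$ if there is none.

By Hoeffding's inequality, one such average deviates from its mean by at least $1/L$ in a given direction with probability at most
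\[
\exp\big(-\lfloor n/L\rfloor/(2L^2)\big)\le\exp\big(-n/(4L^3)\big)\le e^{-L\psi(n)/4}.
\]
Thus $k$ fails with probability at most $Le^{-L\psi(n)/4}$. For each $j<k$, some fixed $\phi_{j,i}$ has positive mean. For large $n$ it is active and its mean exceeds $2/L$, so $j$ passes with probability at most $e^{-L\psi(n)/4}$. The total is at most $(L+k)e^{-L\psi(n)/4}$, which is eventually below $e^{-\psi(n)}$.
\end{proof}

\subsection{Selecting an algorithm}

\begin{prop}\label{prop:union}
Let $\cP=\bigcup_j\cP_j$ with each $\cP_j$ nonempty, and let $\psi(n)=o(n)$. There is an algorithm $A$ such that every $P\in\cP$ has an index $j$ with
\[
r_n(A,P)\le M_n(\cP_j)+e^{-\psi(n)}\quad\text{for all large }n.
\]
\end{prop}

\begin{proof}
Choose algorithms $A^j$ such that $\cP_j$ is contained in
\[
\cC_j=\{P:r_m(A^j,P)\le M_m(\cP_j)+e^{-m}\text{ for all }m\}.
\]
These sets are refutable by Lemma~\ref{lem:refute}. Apply Lemma~\ref{lem:select} with $\psi+1$, and let $A$ run $A^{\hat k_n}$ on the whole sample. Let $j$ be least with $P\in\cC_j$. The outputs of $A$ and $A^j$ agree when $\hat k_n=j$, and losses lie in $[0,1]$. For large $n$, therefore,
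\[
r_n(A,P)\le r_n(A^j,P)+P^n\{\hat k_n\ne j\}\le M_n(\cP_j)+e^{-n}+e^{-\psi(n)-1}\le M_n(\cP_j)+e^{-\psi(n)}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:union}]
If $A$ learns $\cP$ at rate $R$, then the families $\{P\in\cP:r_n(A,P)\le R_k(n)\text{ for all }n\}$ cover $\cP$ and are uniformly learnable at rate $R$. The converse is Proposition~\ref{prop:union} with $\psi(n)=\log(1/R(n))$.
\end{proof}

\section{Infinite trees}\label{sec:trees}

This section proves Theorems~\ref{thm:tree} and~\ref{thm:exact}. Throughout, $\cP$ is measurable and dominated by a probability measure $\nu$.

\subsection{Hardness has finite witnesses}

\begin{lem}\label{lem:finite}
For nonempty $\cQ\subseteq\cP$, we have $M_n(\cQ)=\sup\{M_n(F):F\subseteq\cQ\text{ finite and nonempty}\}$.
\end{lem}

\begin{proof}
Let $t$ be the supremum. As $L^1(\nu)$ is separable, $\cQ$ has a dense sequence $P_1,P_2,\dots$. Choose $A^j$ with $r_n(A^j,P_i)\le t+1/j$ for $i\le j$. By \eqref{eq:lip}, it suffices to find $A$ with $r_n(A,P_i)\le t$ for all $i$.

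For prediction, let $(f_l)$ be dense in the unit ball of $C(\hY)$. The map $q\mapsto(2^{-l}\int f_l\,dq)_l$ is an affine homeomorphism of $\Delta(\hY)$, with its weak topology, onto a compact convex subset of a Hilbert space. The maps $A^j_n$ then form a bounded sequence in the corresponding $L^2$ space over $\nu^n\otimes\nu_X$. By weak compactness and Mazur's lemma, there are convex combinations of $A^j_n,A^{j+1}_n,\dots$ that converge almost everywhere as $j\to\infty$. Let $A_n$ be the limit. The loss $\ell(q,y)$ is affine and continuous in $q$, so bounded convergence gives $r_n(A,P_i)\le t$.

For density estimation, $\|\hat P-P\|=\int(p-\hat p)^+d\nu$, where $p$ is the density of $P$ and $\hat p$ is the density of the absolutely continuous part of $\hat P$. Take versions $\hat p^j$ for the $A^j$ that are jointly measurable in the sample and the argument. They are bounded in $L^1(\nu^{n+1})$. By Koml\'os's theorem, the Ces\`aro means of a subsequence converge almost everywhere to some $\hat p\ge0$. By convexity and dominated convergence, $\E\int(p_i-\hat p)^+d\nu\le t$ under each $P_i$. By Fatou's lemma $\int\hat p\,d\nu\le1$ for almost every sample. Adding the missing mass as a constant gives a density and does not increase $(p_i-\hat p)^+$.
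\end{proof}

\subsection{A family that cannot be decomposed contains a tree}

In this subsection $R_1\le R_2\le\cdots$ may be any functions $\N\to[0,\infty)$, and Definition~\ref{def:tree} is read with these thresholds. Call $\cQ$ \textbf{easy} if for some $k$ we have $M_n(\cQ)\le R_k(n)$ for all $n\ge k$. Subsets of easy families are easy.

\begin{prop}\label{prop:dich}
Exactly one of the following holds: $\cP$ is a countable union of easy families, or $\cP$ has an infinite minimax tree. In the second case the tree can be chosen so that $\by\mapsto P_\by$ is continuous on the compact space of branches.
\end{prop}

\begin{proof}
Suppose there is a tree, and let $\cQ_1,\cQ_2,\dots$ be easy with constants $k_1,k_2,\dots$. We build a branch in stages. At stage $j$, descend to a node $u$ of level $k\ge k_j$. If every child of $u$ had a branch $\by$ through it with $P_\by\in\cQ_j$, then
\[
R_k(n_u)<M_{n_u}(\cQ_j)\le R_{k_j}(n_u)\le R_k(n_u),
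\]
which is impossible. Move to a child with no such branch. The distribution on the resulting branch lies in no $\cQ_j$, so these families do not cover $\cP$.

Conversely, suppose $\cP$ is not a countable union of easy families. By Appendix~\ref{app} there is a continuous surjection $\varphi:\N^\N\to\cP$. Fix a complete metric and a countable base for $\N^\N$. Let $O$ be the union of the basic open sets whose images are countable unions of easy families. Then $\varphi(O)$ is such a union too, so the closed set $E=\N^\N\setminus O$ is nonempty.

No nonempty relatively open $U\subseteq E$ has an easy image. Indeed, take a basic open $B$ with $\varnothing\ne B\cap E\subseteq U$. Then $\varphi(B)\subseteq\varphi(U)\cup\varphi(O)$. If $\varphi(U)$ were easy, we would have $B\subseteq O$.

Fix $\delta\in(0,1]$; this parameter will be used in the next subsection. We construct the tree together with a nonempty relatively clopen set $U_u\subseteq E$ for each node, starting with $E$ at the root. Let $u$ have level $k$. Since $\varphi(U_u)$ is not easy, Lemma~\ref{lem:finite} gives $n_u\ge k$ and a finite $F_u\subseteq U_u$ with
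\[
\tau_u:=M_{n_u}(\varphi(F_u))-R_k(n_u)>0.
\]
Give $u$ one child for each $\theta\in F_u$. Assign to this child a clopen neighborhood of $\theta$ in $U_u$, of diameter at most $2^{-k}$, and so small that
\begin{equation}\label{eq:small}
|r_{n_u}(A,\varphi(\theta'))-r_{n_u}(A,\varphi(\theta))|\le\delta\tau_u/3
\end{equation}
for all its points $\theta'$ and all $A$. This is possible by \eqref{eq:lip} and the continuity of $\varphi$.

The sets along a branch $\by$ intersect in a single point, which depends continuously on $\by$. Let $P_\by$ be its image under $\varphi$. By \eqref{eq:small}, any choice of one branch through each child of $u$ gives a family whose minimax risk at $n_u$ is at least $R_k(n_u)+2\tau_u/3$.
\end{proof}

\subsection{One prior defeats every algorithm}

A large minimax risk might be due to a very small fraction of the children of a node. For convex losses we can choose weights under which a fixed fraction is responsible.

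\begin{lem}\label{lem:core}
Under the additional assumptions of Theorem~\ref{thm:tree}, let $\delta=1/(3d+3)$. If $F$ is a finite family and $M_n(F)>\eps/\delta>0$, then there is a distribution $\pi$ on $F$ such that $\pi\{P:r_n(A,P)>\eps\}\ge\delta$ for every algorithm $A$.
\end{lem}

\begin{proof}
Suppose not. Consider the zero-sum game with payoff $\mathbf 1\{r_n(A,P)>\eps\}$. It has finitely many distinct rows and columns, and its value is less than $\delta$. Such a game has rational optimal strategies. Hence there are algorithms $A^1,\dots,A^N$, with repetitions allowed, such that for every $P\in F$ the set $G_P=\{i:r_n(A^i,P)\le\eps\}$ has at least $(1-\delta)N$ elements. By convexity we may replace each randomized prediction by its mean $a_i\in\hY$.

Consider the convex hulls of $\{a_i:i\in I\}$ with $|I|\ge(1-2\delta)N$. Any $d+1$ of them meet, because $2\delta(d+1)<1$. By Helly's theorem they have a common point $a^*$. The set of such points is compact and has closed graph as a function of $(a_1,\dots,a_N)$, so $a^*$ can be chosen in a Borel way. Let $A^*$ predict $a^*$.

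Fix $P\in F$ and put
\[
\reg(x,a)=\E[\ell(a,Y)\mid X=x]-\min_{a'}\E[\ell(a',Y)\mid X=x].
\]
This is nonnegative and convex in $a$, and its expectation at the prediction of an algorithm is that algorithm's $r_n$. Let $T=(\delta N)^{-1}\sum_{i\in G_P}\reg(x,a_i)$. At most $\delta N$ indices in $G_P$ have $\reg(x,a_i)>T$. So at least $(1-2\delta)N$ indices have $\reg(x,a_i)\le T$, and convexity gives $\reg(x,a^*)\le T$. Taking expectations, $r_n(A^*,P)\le\eps/\delta$ for every $P\in F$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tree}]
For $R_k(n)=kR(n/k)$, a family is easy if and only if it is uniformly learnable at rate $R$. Thus (1)$\Leftrightarrow$(2) follows from Theorem~\ref{thm:union} and Proposition~\ref{prop:dich}. Clearly (1) implies (3) and (4).

Suppose (2) fails, and take the continuous tree constructed in Proposition~\ref{prop:dich}. The distributions on its branches form a compact, measurable subfamily that contains a tree. So (3) fails.

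For (4), construct this tree with $\delta=1/(3d+3)$. At a node $u$ of level $k$, apply Lemma~\ref{lem:core} to $\varphi(F_u)$ with $\eps=\delta(R_k(n_u)+\tau_u/2)$. This gives a distribution on the children of $u$. Choose a random branch $\by$ according to these distributions, and let the prior be the law of $P_\by$.

Fix $A$. At each level, given the past, the chosen child $\theta$ satisfies $r_{n_u}(A,\varphi(\theta))>\eps$ with probability at least $\delta$. Almost surely this happens at infinitely many levels $k$. At each of them, \eqref{eq:small} gives $r_{n_u}(A,P_\by)>\delta kR(n_u/k)$. This rules out every bound of the form $CR(cn)$.
\end{proof}

\subsection{The exact constant}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Let $\lambda$ and $\kappa$ be the left and right sides. Suppose $0<c<\kappa$. There is a compact $K$ in which every nonempty relatively open $U$ has $M_n(U)>cR(n)$ infinitely often. For any $A$ and $m$, the set
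\[
\{P\in K:r_n(A,P)\le cR(n)\text{ for all }n\ge m\}
\]
is closed by \eqref{eq:lip} and has empty interior in $K$. By Baire's theorem, some $P\in K$ lies in none of these sets. Hence $\lambda\ge c$, and so $\lambda\ge\kappa$.

Now let $c>\kappa$, and apply Proposition~\ref{prop:dich} with $R_k=cR$ for all $k$. Suppose it gives a continuous tree, and let $K$ be the set of distributions on its branches. A nonempty relatively open $U\subseteq K$ contains $P_\by$ for all branches through some node. The descendants of that node show that $M_n(U)>cR(n)$ infinitely often. This gives $\kappa\ge c$, a contradiction. So $\cP$ is a countable union of families with $M_n\le cR(n)$ for large $n$. Proposition~\ref{prop:union} with $\psi(n)=\log(n/R(n))$ gives an algorithm such that every $P\in\cP$ has $r_n(A,P)\le(c+1/n)R(n)$ for large $n$. Hence $\lambda\le c$.
\end{proof}

\section{Concept classes}

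This section proves Theorem~\ref{thm:class}. The Bayes risk is zero on $\RE(\cH)$, so $r_n$ is the expected error. Any rate $R$ is allowed below, including $R=0$.

\subsection{An ordinal rank for samples}

A \emph{sample} is a finite sequence in $\Z$. A set $\sT$ of samples is \emph{hereditary} if, together with any sample, it contains every sample whose entries all occur in it. Let $\sS^0$ be the set of samples consistent with some $h\in\cH$. It is hereditary, and it is analytic as the projection of a Borel set. If $P\in\RE(\cH)$, then $P^n(\sS^0)\ge\sup_hP\{h(x)=y\}^n=1$.

Write $s+(x,v)$ for the sample $s$ followed by $(x_1,v_1),\dots,(x_m,v_m)$. For hereditary $\sT$, let $\Gamma_k(\sT)$ be the set of samples $s$ for which there are $m\ge k$, $x\in\X^m$ and a finite nonempty $V\subseteq\Y^m$ such that
\[
\oi(V)>R_k(m)\qquad\text{and}\qquad s+(x,v)\in\sT\ \text{ for all }v\in V.
\]
This is a hereditary subset of $\sT$. It is analytic if $\sT$ is, since there are countably many pairs $(m,V)$. Define
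\[
\sS^{\alpha+1}=\bigcap_k\Gamma_k(\sS^\alpha),\qquad \sS^\alpha=\bigcap_{\beta<\alpha}\sS^\beta\quad\text{for limit }\alpha.
\]
For countable $\alpha$ these sets are hereditary and analytic.

\begin{lem}\label{lem:rank}
If $\cH$ has no infinite one-inclusion tree of rate $R$, then $\sS^\alpha=\varnothing$ for some countable ordinal $\alpha$.
\end{lem}

\begin{proof}
Consider finite trees of depth $d\ge0$, labelled as in Definition~\ref{def:oi} on levels $1,\dots,d$, with unlabelled leaves on level $d+1$. Such a tree is specified by one of countably many choices of the $m_u$ and $V_u$, and by finitely many points of $\X$. These trees form a Polish space. Those whose root-to-leaf samples all lie in $\sS^0$ form an analytic subset.

On this subset, write $t'\prec t$ if $t'$ extends $t$ by one level. This relation is analytic. It is well-founded, since an infinite descending chain would give an infinite tree. By the Kunen--Martin theorem, the tree of depth $0$ has a countable rank $\eta$.

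We claim that if all root-to-leaf samples of $t$ lie in $\sS^\alpha$, then $t$ has rank at least $\alpha$. We use induction on $\alpha$. Let $t$ have depth $d$, and let $\beta<\alpha$. Each of its samples lies in $\sS^{\beta+1}\subseteq\Gamma_{d+1}(\sS^\beta)$. We can thus label every leaf so as to obtain $t'\prec t$ with all samples in $\sS^\beta$. By induction $t'$ has rank at least $\beta$, so $t$ has rank greater than $\beta$. This proves the claim.

It follows that the empty sample is not in $\sS^{\eta+1}$. By heredity, $\sS^{\eta+1}=\varnothing$.
\end{proof}

Under the assumption of the lemma, each $s\in\sS^0$ has a unique ordinal $\rho(s)$ with $s\in\sS^{\rho(s)}\setminus\sS^{\rho(s)+1}$. The function $\rho$ takes countably many values and is universally measurable.

\subsection{No tree gives an algorithm}

\begin{prop}\label{prop:upper}
If $\cH$ has no infinite one-inclusion tree of rate $R$, there is an algorithm such that every $P\in\RE(\cH)$ has $C,c>0$ with $r_n(A,P)\le CR(cn)+Ce^{-cn}$ for all $n$.
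\end{prop}

\begin{proof}
For arbitrary $W\subseteq\Y^m$, let $\oi(W)$ be the supremum of $\oi(V)$ over finite nonempty $V\subseteq W$, with $\oi(\varnothing)=0$. The strategies $q=(q_i)$ form a compact metrizable space, namely a countable power of $\Delta(\hY)$. By compactness there is a strategy $q^W$ with
\begin{equation}\label{eq:qW}
\frac1m\sum_{i=1}^m\ell\big(q^W_i(v_{-i}),v_i\big)\le\oi(W)\qquad\text{for all }v\in W.
\end{equation}
The pairs $(W,q)$ satisfying this condition form a Borel set with nonempty compact sections. We may therefore take $W\mapsto q^W$ to be Borel on $2^{\Y^m}$.

The algorithm is as follows. Put $m=\lceil n/2\rceil+1$.
\begin{itemize}
\item Let $s$ be the first $\lfloor n/2\rfloor$ examples. If $s\notin\sS^0$, make a fixed prediction.
\item Insert the test point at a uniformly random position $i$ among the remaining examples. This gives points $x\in\X^m$ with labels $v$, of which $v_{-i}$ is known.
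\item Let $W=\{w\in\Y^m:s+(x,w)\in\sS^{\rho(s)}\}$, and predict $q_i^W(v_{-i})$.
\end{itemize}
Each event $\{w\in W\}$ is universally measurable, so the algorithm is too.

Fix $P\in\RE(\cH)$. Let $\alpha$ be the least ordinal such that $P^t\{\rho=\alpha\}>0$ for some $t\ge1$, and fix such a $t$. Since $\rho$ takes countably many values, a random sample of any positive length lies in $\sS^\alpha$ almost surely. By the definition of $\sS^{\alpha+1}$, there is a $k$ such that a sample of length $t$ lies outside $\Gamma_k(\sS^\alpha)$ with some probability $\delta>0$.

The sample $s$ contains $\lfloor n/(2t)\rfloor$ independent blocks of length $t$. Except with probability $(1-\delta)^{\lfloor n/(2t)\rfloor}$, one of them lies outside $\Gamma_k(\sS^\alpha)$, and then so does $s$, by heredity. Condition on such an $s$, and let $n\ge2k$. Then $\rho(s)=\alpha$, and $\oi(W)\le R_k(m)$ for every $x$. Also $v\in W$ almost surely, because $s+(x,v)\in\sS^\alpha$ almost surely.

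The position $i$ is uniform and independent of $(s,x,v)$. So the conditional expected loss is the expectation of the left side of \eqref{eq:qW}. We conclude that
\[
r_n(A,P)\le kR\big(n/(2k)\big)+(1-\delta)^{\lfloor n/(2t)\rfloor}\qquad(n\ge2k).\qedhere
\]
\end{proof}

\subsection{A tree gives a hard distribution}

\begin{lem}\label{lem:loo}
Let $x\in\X^m$, let $V\subseteq\Y^m$ be finite and nonempty, and put $Q_v=\frac1m\sum_i\delta_{(x_i,v_i)}$. Let $Q$ be any distribution, $0<p\le\frac12$ and $np\le m/2$. For every algorithm there is $v\in V$ such that its expected error on $n$ examples from $(1-p)Q+pQ_v$ is at least $\frac p2\oi(V)$.
\end{lem}

\begin{proof}
Generate each example by choosing the component $Q$ with probability $1-p$, and each index $i$ with probability $p/m$. With probability $(1-p/m)^n\ge\frac12$, no training example uses index $i$. Given this event, the law of the training sample depends on $v$ only through $v_{-i}$. Let $q_i(v_{-i})$ be the conditional law of the prediction at $x_i$. The expected error is at least $\sum_i\frac pm\cdot\frac12\,\ell(q_i(v_{-i}),v_i)$. Now maximize over $v\in V$.
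\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:class}]
Both upper bounds follow from Proposition~\ref{prop:upper}. Suppose there is a tree of rate $R$, and fix $A$. We construct a path in the tree, sample sizes $n_j$, and nested closed balls $B_j$ with centers $P_j$ and positive radii at most $2^{-j}$, such that:
\begin{itemize}
\item $P_j$ is supported on the examples along a finite initial part of the path;
\item for $j\ge1$, the expected error of $A$ at sample size $n_j$ exceeds $R_j(n_j)$ for every distribution in $B_j$.
\end{itemize}
Start with any edge from the root, and let $P_0$ be a point mass at one of its examples.

At step $j$, choose $0<p\le\frac12$ smaller than the radius of $B_{j-1}$. Extend the path to a node $u$ of level $k\ge2j/p$, and put $n_j=m_u$. By Lemma~\ref{lem:loo} there is $v\in V_u$ such that the expected error under $P_j=(1-p)P_{j-1}+pQ_v$ is at least
\[
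\tfrac p2\oi(V_u)>\tfrac{pk}2R(n_j/k)\ge R_j(n_j).
\]
Extend the path along the edge $v$. The distribution $P_j$ is interior to $B_{j-1}$, and the expected error is continuous in the distribution. So a small enough ball $B_j$ around $P_j$ has the required properties.

The balls have a common point $P$. A concept consistent with the support of $P_j$ satisfies $P\{h(x)\ne y\}\le2^{-j}$, so $P\in\RE(\cH)$. Since $r_{n_j}(A,P)>R_j(n_j)$ for all $j$, the algorithm does not attain rate $R$ on $P$.

Finally, suppose there is a tree of rate $0$, and let $R(n)=o(1/n)$. Modify step $j$ as follows. Let $u$ be the current node, so that $\oi(V_u)>0$, and take $p=1/(2n_j)$. For $n_j$ large enough, $p$ is below the radius of $B_{j-1}$ and Lemma~\ref{lem:loo} gives error at least $\oi(V_u)/(4n_j)>R_j(n_j)$. The rest of the argument is unchanged.
\end{proof}

\section{Power laws}

This section proves Theorem~\ref{thm:power}. Norms and closed balls $B(f,r)$ are those of $L^2(\mu)$. Replacing a randomized prediction by its mean does not increase the risk, so we may assume that $r_n(A,P_f)=\E\|\hat h_n-f\|^2$. The relative entropy satisfies
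\begin{equation}\label{eq:kl}
\mathrm{KL}(P_f\|P_g)\le\int\frac{(f-g)^2}{g(1-g)}\,d\mu\le\frac{16}3\|f-g\|^2.
\end{equation}

\subsection{Uniform rates and local entropy}

Let $e(r)$ be the supremum of $\log|G|$ over $f\in\cF$ and finite sets $G\subseteq\cF\cap B(f,2r)$ with pairwise distances greater than $r$. Put $D(\eps)=\sup_{r\ge\eps}e(r)$.

\begin{lem}\label{lem:entropy}
\textup{(a)} If $n\eps^2\ge34(D(\eps)+1)$, then $M_n(\cF)\le17\eps^2$.

\textup{(b)} If $M_n(\cF)<r^2/8$, then $e(r)\le43nr^2+2$.
\end{lem}

\begin{proof}
(a) Write $D=D(\eps)$. For $r\ge\eps$ and $f\in\cF$, a maximal separated set covers $\cF\cap B(f,2r)$ by at most $e^D$ balls of radius $r$ with centers in $\cF$. Let $G\subseteq\cF$ be a maximal set with pairwise distances greater than $2\eps$. Iterating the covering gives $|G\cap B(f,2^j\eps)|\le e^{jD}$. In particular $G$ is finite. Output the least squares fit in $G$.

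Let $f$ be the true function, and choose $g_0\in G$ within $2\eps$ of it. For $g\in G$ with $r=\|g-f\|>4\eps$, the variable $\xi=(Y-g(X))^2-(Y-g_0(X))^2$ satisfies
\[
\E\xi\ge\tfrac34r^2,\qquad|\xi|\le1,\qquad\E\xi^2\le4\|g-g_0\|^2\le9r^2.
\]
By Bernstein's inequality, $g$ is selected with probability at most $e^{-nr^2/34}$. For $j\ge2$, the output is therefore at distance in $(2^j\eps,2^{j+1}\eps]$ from $f$ with probability at most $e^{(j+1)D-4^j(D+1)}\le e^{-4^j}$. The risk is at most $16\eps^2+\eps^2\sum_{j\ge2}4^{j+1}e^{-4^j}\le17\eps^2$.

(b) Let $G$ be as in the definition of $e(r)$. By Markov's inequality, some estimator is within $r/2$ of the truth with probability at least $\frac12$. The nearest element of $G$ then identifies each member of $G$ with probability at least $\frac12$. Fano's inequality and \eqref{eq:kl} give $\frac12\log|G|\le\frac{64}3nr^2+\log2$.
\end{proof}

\subsection{From uniform to universal rates}

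\begin{proof}[Proof of Theorem~\ref{thm:power}]
Let $p\ge0$. If $D(\eps)=O(\eps^{-p})$, apply Lemma~\ref{lem:entropy}(a) with $\eps$ a large multiple of $n^{-1/(2+p)}$ to get $M_n=O(n^{-2/(2+p)})$. Conversely, given this bound on $M_n$, apply (b) with $n$ a large multiple of $r^{-(2+p)}$ to get $D(\eps)=O(\eps^{-p})$. In the same way, $M_n\to0$ if and only if $D(\eps)$ is finite for all $\eps>0$. Moreover, for $\eps\le1$,
\[
D(\eps)\le\log N(\eps/2),\qquad\log N(\eps)\le\sum_{j\ge0:\,2^j\eps\le1}D(2^j\eps).
\]
So for $p>0$, the conditions $D(\eps)=O(\eps^{-p})$ and $\log N(\eps)=O(\eps^{-p})$ are equivalent. The function $D$ is bounded exactly for doubling sets, and finite exactly for totally bounded sets.

The three items now follow from Theorem~\ref{thm:union}. For the third, note that countably many sequences tending to zero are all eventually dominated by one subexponential rate. The statement about countable $\cF$ follows by decomposing it into singletons.

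It remains to prove the lower bound. Let $f,g\in\cF$ be at a small distance $r>0$, and put $n=\lfloor1/(12r^2)\rfloor$. By \eqref{eq:kl} and Pinsker's inequality, $P_f^n$ and $P_g^n$ are at total variation distance less than $\frac12$. Under one of the two, any estimator is thus at least $r/2$ from the truth with probability more than $\frac14$. Its risk there exceeds $r^2/16\ge1/(384n)$. Consequently, for fixed $A$ and $k$, the pairwise distances in
\[
\{f\in\cF:r_n(A,P_f)\le1/(400n)\text{ for all }n\ge k\}
\]
are bounded away from zero. As $L^2(\mu)$ is separable, each of these sets is countable, and so is their union over $k$.
\end{proof}

\appendix

\section{Mathematical background}\label{app}

\subsection{Standard results}

The first three facts can be found in Kechris (1995).
\begin{itemize}
\item Analytic subsets of Polish spaces are closed under countable unions, countable intersections, and Borel images and preimages. They are universally measurable. A nonempty analytic set is a continuous image of $\N^\N$.
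\item (Kunen--Martin; Theorem 31.1.) For a well-founded analytic relation $\prec$ on a Polish space, the rank, defined by $\mathrm{rank}(t)=\sup\{\mathrm{rank}(t')+1:t'\prec t\}$, is bounded by a countable ordinal.
\item (Arsenin--Kunugui; Theorem 18.18.) A Borel subset of a product of two Polish spaces, all of whose vertical sections are nonempty and compact, contains the graph of a Borel function.
\item (Koml\'os, 1967.) A bounded sequence in $L^1$ of a probability space has a subsequence whose Ces\`aro means converge almost everywhere.
\item (Helly.) Finitely many convex subsets of $\mathbb R^d$ have a common point if every $d+1$ or fewer of them do.
\end{itemize}

\subsection{Benchmarks and measurable families}

Fix a countable dense subset of $\hY$ and a countable algebra generating the Borel sets of $\X$. Let $\cG$ consist of the predictors taking finitely many values in this subset, each on a set from this algebra. For every $P$, this countable set is dense among all predictors for convergence in probability, and $\er_P$ is continuous for that convergence. Hence $\inf_{g\in\cG}\er_P(g)$ is the Bayes risk. If $\cP$ is dominated by $\nu$, then any class of Borel predictors has a countable subset that is dense in $\nu_X$-probability, and this subset defines the same benchmark on $\cP$. For dominated families, the countability of $\cG$ is therefore no restriction.

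The distributions dominated by $\nu$ form a Polish space under total variation. For a measurable family in this space and a fixed $Q$, the function $\theta\mapsto\|P_\theta-Q\|$ is a supremum over a countable algebra, so it is Borel. By separability $\theta\mapsto P_\theta$ is Borel. Thus $\cP$ is analytic, and hence a continuous image of $\N^\N$.

\end{document}
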